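\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{keywords}{\centerline{\bf\small Keywords}
  \begin{quote}\small}{\par\end{quote}}
\newcommand{\paradot}[1]{\par\medskip\noindent{\bf #1.}}
\newcommand{\qed}{\hspace*{\fill}$\Box$\par\medskip}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf A Short Proof of the Adaptive Loss Bounds\\
for Following the Perturbed Leader}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hutter and Poland bounded the loss of ``Follow the Perturbed Leader''
(FPL) for countably many experts, general weights and adaptive learning
rate. Their proof passes through an auxiliary predictor that sees one
step ahead. We give a direct proof. The lead of the perturbed leader is
at least exponentially distributed, and this keeps the scaled regret
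vector inside one fixed convex set. No auxiliary predictor, regret
decomposition or derivative is needed. We recover their loss bounds for
the same algorithm and the same learning rates. The basic inequality is
also sharper: for a static rate it is exactly the classical bound for
Hedge.
\end{abstract}

\begin{keywords}
Prediction with Expert Advice, Follow the Perturbed Leader,
general weights, self-confident learning rate, memorylessness,
convex invariant.
\end{keywords}

\section{Introduction}\label{secInt}

There are two classical ways to predict almost as well as the best of a
class of experts. Weighted Majority \cite{LW94} and Hedge \cite{FS97}
weight the experts exponentially by their past losses. Follow the
Perturbed Leader (FPL), due to Hannan \cite{Han57} and to Kalai and
Vempala \cite{KV05}, adds noise to the past losses and follows the
expert who then looks best. Both depend on a \emph{learning rate}, whose
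best value is not known in advance. Auer, Cesa-Bianchi and Gentile
\cite{ACBG02} proposed to tune it from the learner's own loss, and
called this choice \emph{self-confident}.

Hutter and Poland \cite{HP04,HP05} analyzed FPL with adaptive rates for
countable classes, in which expert $i$ has weight $e^{-k^i}$. Their main
result \cite[Thm.7]{HP04} states that with a self-confident rate, the
expected total loss $\ell_{1:T}$ of FPL and the total loss $s_{1:T}^i$
of any expert satisfy
\begin{equation}\label{eqHP}
  \ell_{1:T}\;\le\; s_{1:T}^i+a\sqrt{s_{1:T}^i+1}+a^2 .
\end{equation}
Here $a=\sqrt2(k^i+1)$ in general, and $a=2\sqrt{2K}$ if the rate is
tuned to a common bound $K$ on the $k^i$. Their proof introduces an
infeasible predictor (IFPL), which knows the current losses. A
``be the leader'' induction on modified losses compares IFPL with the
best expert, a maximal inequality controls the resulting correction
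terms, and a stability estimate compares FPL with IFPL. This remains the
standard route, see \cite{CBL06,AJL19,Har26}. The main alternative
\cite{ALST14,ALT15} takes the expected perturbed maximum as a potential,
splits the regret into three penalties, and bounds a Bregman divergence
by means of the Hessian.

We use the same potential, but neither differentiate it nor decompose
the regret. In one round the perturbed maximum falls by at least the
leader's loss or the leader's lead, whichever is smaller. The lead is at
least exponentially distributed, so the expected fall pays directly for
the loss of FPL. One induction, of the kind that Chernov and Zhdanov
\cite{CZ10} use for exponential weights, then finishes the analysis for
all decreasing rates at once.

Section~\ref{secSetup} fixes the notation. Sections~\ref{secFall} and
\ref{secBEH} contain the whole probabilistic argument.
Section~\ref{secRates} inserts the learning rates, and the proof of
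(\ref{eqHP}) is complete with Theorem~\ref{thSelf}. The rest of that
section and Section~\ref{secHier} recover the other loss bounds in
\cite[Thms.5--9]{HP04}. Section~\ref{secMisc} treats sharpness and
adaptive adversaries. Section~\ref{secDisc} compares the proof with
earlier ones and records what is borrowed from them.

\section{Setup \& Notation}\label{secSetup}

\paradot{Setup}
There are $n\in\mathbb N\cup\{\infty\}$ experts. Expert $i$ has
complexity $k^i$ and suffers loss $s_t^i$ at time $t$. The loss sequence
is arbitrary but fixed. For a sequence of numbers or vectors we write
$v_{1:t}=v_1+\dots+v_t$ and $v_{<t}=v_{1:t-1}$. Adding a number to a
vector means adding it to every component.

\paradot{The FPL algorithm}
Let $q^1,q^2,\dots$ be independent, with $P[q^i>u]=e^{-u}$ for $u\ge0$.
At time $t$, FPL follows the expert $I_t$ and has expected loss
$\ell_t$, where
\[
  I_t:=\arg\min_i\Big\{s_{<t}^i+\frac{k^i-q^i}{\eps_t}\Big\}
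  \qquad\mbox{and}\qquad \ell_t:=E[s_t^{I_t}].
\]
The rate $\eps_t$ may depend on past losses and on $\ell_{<t}$, but not
on the realization of $q$. As in \cite{HP04}, we assume throughout that
\begin{equation}\label{eqAss}
  s_t\in[0,1]^n,\qquad \sum_i e^{-k^i}\le1,\qquad
  \eps_1\ge\eps_2\ge\dots>0 .
\end{equation}

\paradot{The perturbed maximum}
For a bounded vector $x\in\mathbb R^n$ let
\[
  \Phi(x):=E\big[\max_i\{x^i+q^i-k^i\}\big],
\]
and let the \emph{leader} $I(x)$ be the maximizing index. The leader is
almost surely unique. It exists almost surely also for $n=\infty$: we
have $\sum_iP[q^i-k^i>-r]\le e^r$ for every $r$, so $q^i-k^i\to-\infty$
by Borel--Cantelli. The function $\Phi$ is convex, being an average of
maxima of affine functions. Adding a number to $x$ adds that number to
$\Phi(x)$ and does not change $I(x)$. A maximum is at most the sum of
the positive parts, so
\begin{equation}\label{eqZero}
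  \Phi(0)\;\le\;\sum_iE[(q^i-k^i)_+]\;=\;\sum_ie^{-k^i}\;\le\;1 .
\end{equation}
In particular, $\Phi$ is finite. In this notation
$I_t=I(-\eps_ts_{<t})$.

\section{FPL bounded by the Fall of the Maximum}\label{secFall}

We first consider a single round. The loss of the leader is charged to
the decrease of $\Phi$.

\begin{lemma}[Fall of the Maximum]\label{lemFall}
For bounded $x$, $s\in[0,1]^n$ and $\eps>0$,
\[
  \Phi(x)-\Phi(x-\eps s)\;\ge\;(1-e^{-\eps})\,E[s^{I(x)}].
\]
\end{lemma}

\paradot{Proof}
Put $z=x+q-k$ and $I=I(x)$. Let $G^j=z^j-\max_{i\ne j}z^i$ be the lead
of expert $j$ (infinite if $n=1$), so that $I=j$ iff $G^j>0$.
Subtracting $\eps s$ lowers $z^I$ by $\eps s^I$ and raises no other
component. Hence
\begin{equation}\label{eqFall}
  \max_iz^i-\max_i\{z^i-\eps s^i\}
  \;\ge\;\min\{\eps s^I,G^I\}\;\ge\;s^I\min\{\eps,G^I\}.
\end{equation}
Given all $q^i$ with $i\ne j$, the lead $G^j$ is $q^j$ minus a constant
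$b$. For every $b$ and $u\ge0$ we have $P[q^j>b+u]\ge e^{-u}P[q^j>b]$.
Therefore
\begin{equation}\label{eqLead}
  P[G^j>u]\;\ge\;e^{-u}P[I=j]\qquad\mbox{for all }u\ge0 .
\end{equation}
The right side of (\ref{eqFall}) thus has expectation
\[
  \sum_js^j\int_0^\eps P[G^j>u]\,du
  \;\ge\;(1-e^{-\eps})\sum_js^jP[I=j],
\]
as claimed. \qed

\section{FPL bounded by Best Expert in Hindsight}\label{secBEH}

Lemma~\ref{lemFall} suggests counting the slightly reduced losses
\[
  m_t:=\frac{1-e^{-\eps_t}}{\eps_t}\,\ell_t .
\]
Their regret vector, scaled by $\eps_t$, never leaves the convex set
$\{\Phi\le1\}$. A round of play does not increase $\Phi$, and lowering
the rate only moves the vector towards the origin.

\begin{theorem}[FPL bounded by Best Expert]\label{thMain}
Assume (\ref{eqAss}). For all $T\ge1$ and all $i$,
\[
  m_{1:T}\;=\;\sum_{t=1}^T\frac{1-e^{-\eps_t}}{\eps_t}\,\ell_t
  \;\le\;s_{1:T}^i+\frac{k^i}{\eps_T}.
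\]
\end{theorem}

\paradot{Proof}
Let $R_t=m_{1:t}-s_{1:t}$ and $\eps_0=\eps_1$. We show by induction that
\[
  \Phi(\eps R_t)\le1\qquad\mbox{for all }0\le\eps\le\eps_t .
\]
For $t=0$ this is (\ref{eqZero}). For $t\ge1$ we have
$I(\eps_tR_{t-1})=I_t$, so Lemma~\ref{lemFall} and the induction
hypothesis give
\[
  \Phi(\eps_tR_t)
  \;=\;\Phi(\eps_tR_{t-1}-\eps_ts_t)+(1-e^{-\eps_t})\ell_t
  \;\le\;\Phi(\eps_tR_{t-1})\;\le\;1 .
\]
Convexity and $\Phi(0)\le1$ extend this from $\eps_t$ to all of
$[0,\eps_t]$. Finally, keeping only expert $i$ in the maximum yields
$1\ge\Phi(\eps_TR_T)\ge\eps_TR_T^i+1-k^i$. \qed

Combining Corollary~3 and Theorem~4 of \cite{HP04} gives the same
inequality with the smaller coefficient $e^{-\eps_t}$ in front of
$\ell_t$.

\section{Choices for $\eps_t$}\label{secRates}

It remains to pass from $m_t$ back to $\ell_t$. From
$e^{-\eps}\le1-\eps+\eps^2/2$ and $e^{-\eps}\le1/(1+\eps)$ we get,
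respectively,
\begin{equation}\label{eqLM}
  \ell_t-m_t\le\tfrac12\eps_t\ell_t
  \qquad\mbox{and}\qquad \ell_t-m_t\le\eps_tm_t .
\end{equation}
As in \cite{ACBG02,HP04}, we sum these errors with the inequality
\begin{equation}\label{eqSum}
  \sum_{t=1}^T\frac{v_t}{\sqrt{v_{1:t}}}
  \;\le\;\sum_{t=1}^T2\big(\sqrt{v_{1:t}}-\sqrt{v_{<t}}\big)
  \;=\;2\sqrt{v_{1:T}}\qquad(v_t\ge0,\ \ 0/0:=0).
\end{equation}
Static, dynamic and self-confident rates can be treated together.

\begin{theorem}[FPL bound for $\eps_t\propto1/\sqrt{L_t}$]\label{thSelf}
Assume (\ref{eqAss}). Let $\eps_t=c/\sqrt{L_t}$, where $c>0$ and
$L_t\ge\ell_{1:t}$ for $t\le T$. Fix any expert $i$ and put $a=c+k^i/c$.
\begin{itemize}
\item[i)] We have $\ell_{1:T}\le s_{1:T}^i+a\sqrt{L_T}$.
\item[ii)] For $L_t=\ell_{<t}+1$ we have
  $\ell_{1:T}\le s_{1:T}^i+a\sqrt{s_{1:T}^i+1}+a^2$.
\end{itemize}
\end{theorem}

\paradot{Proof}
$(i)$ By (\ref{eqLM}) and (\ref{eqSum}),
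$\ell_{1:T}-m_{1:T}\le\frac c2\sum_t\ell_t/\sqrt{\ell_{1:t}}
\le c\sqrt{L_T}$. Add Theorem~\ref{thMain}.

$(ii)$ Put $y=\sqrt{\ell_{1:T}+1}\ge\sqrt{L_T}$. By $(i)$,
$y^2\le s_{1:T}^i+1+ay$, which forces $y\le a+\sqrt{s_{1:T}^i+1}$.
Insert this into $(i)$. \qed

The table lists the rates used in \cite{HP04}. In the rows containing
$K$ it is assumed that $k^i\le K$ for all $i$. The last two rows prove
(\ref{eqHP}).
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|cc|cc}
\cite{HP04} & $L_t$ & $c$ & $a$ there & $a$ here (at most)\\\hline
Thm.5$(i)$  & $L\ge\ell_{1:T}$ & $1$ & $k^i+1$ & $k^i+1$\\
Thm.5$(ii)$ & $L\ge\ell_{1:T}$ & $\sqrt K$ & $2\sqrt K$ & $2\sqrt K$\\
Thm.6$(i)$  & $t$ & $1$ & $k^i+2$ & $k^i+1$\\
Thm.6$(ii)$ & $t$ & $\sqrt{K/2}$ & $2\sqrt{2K}$ & $\frac32\sqrt{2K}$\\
Thm.7$(i)$  & $\ell_{<t}+1$ & $1/\sqrt2$ & $\sqrt2(k^i+1)$
            & $\sqrt2(k^i+\frac12)$\\
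Thm.7$(ii)$ & $\ell_{<t}+1$ & $\sqrt{K/2}$ & $2\sqrt{2K}$
            & $\frac32\sqrt{2K}$
\end{tabular}
\end{center}

The remaining rates of \cite{HP04} are tuned to the losses of the
experts. For the two adaptive ones, the proof in \cite{HP05} reopens the
analysis of IFPL. Here it suffices to apply Theorem~\ref{thMain} at
every time $t$.

\begin{theorem}[FPL bound for $\eps_t$ tuned to the experts]\label{thExp}
Assume (\ref{eqAss}).
\begin{itemize}
\item[i)] For $\eps_t=\sqrt{k^i/L}$ with $L\ge s_{1:T}^i$ we have
\[ \ell_{1:T}\le s_{1:T}^i+2\sqrt{Lk^i}+k^i. \]
\item[ii)] For
$\eps_t=1/\min_j\big\{k^j+\sqrt{(k^j)^2+2s_{<t}^j+2}\,\big\}$ we have
\[ \ell_{1:T}\le s_{1:T}^i+(k^i+1)\sqrt{2s_{1:T}^i}+2(k^i+1)^2
   \quad\forall i. \]
\item[iii)] If $k^j\le K$ for all $j$ and $S_t:=\min_js_{1:t}^j$, then
for $\eps_t=\sqrt{K/(2\max\{K,S_{t-1}\})}$ we have
\[ \ell_{1:T}\le S_T+2\sqrt{2KS_T}+3K+1. \]
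\end{itemize}
\end{theorem}

\paradot{Proof}
$(i)$ By (\ref{eqLM}) and Theorem~\ref{thMain},
$\ell_{1:T}\le(1+\eps_T)(s_{1:T}^i+k^i/\eps_T)$. Multiply out.

$(ii)$ If $j$ attains the minimum defining $\eps_t$, then
Theorem~\ref{thMain} gives
\[
  m_{1:t}\;\le\;s_{<t}^j+1+k^j/\eps_t\;=\;1/(2\eps_t^2).
\]
Thus $\eps_t\le1/\sqrt{2m_{1:t}}$, and (\ref{eqLM}) and (\ref{eqSum})
yield $\ell_{1:T}-m_{1:T}\le\sqrt{2m_{1:T}}\le1/\eps_T$. Hence
$\ell_{1:T}\le s_{1:T}^i+(k^i+1)/\eps_T$. By its definition,
$1/\eps_T\le\sqrt{2s_{1:T}^i}+2(k^i+1)$.

$(iii)$ Put $b_t=\max\{K,S_t\}$. Theorem~\ref{thMain} and
$\eps_t\ge\eps_{t+1}=\sqrt{K/(2b_t)}$ give
\[
  m_{1:t}\;\le\;S_t+\sqrt{2Kb_t}\;\le\;(1+\sqrt2)\,b_t ,
\]
so $\eps_{t+1}\le1.1\sqrt{K/m_{1:t}}$. Since $m_t\le1$ and $\eps_1\le1$,
(\ref{eqSum}) implies
\[
  \sum_{t=1}^T\eps_tm_t
  \;\le\;\sum_{t=1}^T\eps_{t+1}m_t+\sum_{t=1}^T(\eps_t-\eps_{t+1})
  \;\le\;2.2\sqrt{Km_{1:T}}+1 .
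\]
For $\eps\le1$ we have
$\frac{\eps}{1-e^{-\eps}}=\frac\eps2+\frac\eps2\coth\frac\eps2
\le1+\frac\eps2+\frac{\eps^2}{12}\le1+0.6\,\eps$. Therefore
$\ell_{1:T}\le m_{1:T}+1.32\sqrt{Km_{1:T}}+1$. The claim follows on
inserting
\[
  m_{1:T}\;\le\;S_T+\sqrt{2KS_T}+\sqrt2\,K
  \;\le\;\big(\sqrt{S_T}+1.2\sqrt K\big)^2,
\]
because $1.32<\sqrt2$ and $\sqrt2+1.32\cdot1.2<3$. \qed

These bounds imply Theorems 5$(iii)$, 8$(i)$ and 8$(ii)$ of \cite{HP04}.
The last of those contains a further term $5K\ln S_T$, which has to be
read as $5K\ln\max\{1,S_T\}$ when $S_T$ is small. Part $(iii)$ shows
that this term can be dropped.

\section{Hierarchy of Experts}\label{secHier}

To bring $k^i$ under the square root, \cite{HP04} use FPL on two levels.
Let $n\ge2$, so that all $k^i>0$. For each nonempty class
$\{i:\lceil k^i\rceil=K\}$, a copy FPL$^K$ runs on that class with rates
$\eps_t^K$. A top-level FPL with rates $\tilde\eps_t$ and independent
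perturbations $\tilde q$ treats the copies as experts. It charges them
their actual losses and gives them complexities $\frac12+2\ln K$, which
is allowed since $e^{-1/2}\pi^2/6<1$. A self-confident rate at the top
level refers to the expectation over $\tilde q$. Let $\tilde\ell_{1:T}$
be the total loss, averaged over both $q$ and $\tilde q$. We chain the
bounds as in \cite{HP04}.

\begin{theorem}[Hierarchical FPL bound]\label{thHier}
Fix any expert $i$, and put $K=\lceil k^i\rceil$ and $h=\frac32+2\ln K$.
\begin{itemize}
\item[a)] For $\eps_t^K=\sqrt{K/(2t)}$ and $\tilde\eps_t=1/\sqrt t$ we have
\[ \tilde\ell_{1:T}\le s_{1:T}^i+\sqrt T\,\big(\tfrac32\sqrt{2K}+h\big). \]
\item[b)] Let $\eps_t^K$ be as in Theorem~\ref{thSelf}$(ii)$ with
$c=\sqrt{K/2}$, or as in Theorem~\ref{thExp}$(iii)$. Let $\tilde\eps_t$
be as in Theorem~\ref{thSelf}$(ii)$ with $c=1/\sqrt2$, or as in
Theorem~\ref{thExp}$(ii)$. Then, with an absolute implied constant,
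\[ \tilde\ell_{1:T}\le s_{1:T}^i+\sqrt{2s_{1:T}^i}\,\big(2\sqrt K+h\big)+O(K). \]
\end{itemize}
\end{theorem}

\paradot{Proof}
Let $u$ be the actual total loss of FPL$^K$, and write $s=s_{1:T}^i$.
Given $q$, the top level faces a fixed loss sequence, so
Section~\ref{secRates} applies to it.

$(a)$ Theorem~\ref{thSelf}$(i)$ gives both
$\tilde\ell_{1:T}\le E[u]+h\sqrt T$ and $E[u]\le s+\frac32\sqrt{2KT}$.

$(b)$ For either top-level rate, the expected loss given $q$ is at most
$u+h\sqrt{2u}+O(h^2)$. By Jensen's inequality,
$\tilde\ell_{1:T}\le E[u]+h\sqrt{2E[u]}+O(h^2)$. For either lower-level
rate, $E[u]\le s+2\sqrt{2Ks}+O(K)$, and hence
$\sqrt{E[u]}\le\sqrt s+O(\sqrt K)$. Substitute and use $h=O(\sqrt K)$.
\qed

Since $K<k^i+1$, this implies \cite[Thm.9]{HP04}.

\section{Miscellaneous}\label{secMisc}

\paradot{Lower bound on FPL}
For a static rate $\eps$, Theorem~\ref{thMain} reads
\begin{equation}\label{eqHedge}
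  \ell_{1:T}\;\le\;\frac{\eps s_{1:T}^i+k^i}{1-e^{-\eps}} .
\end{equation}
The denominator cannot be increased for any $\eps$. To see this, take
$n$ finite and $k^i=\ln n$. For $j=n,n-1,\dots,2$ in turn, play a phase
of $N$ rounds in which expert $j$ has loss 1 and all others have loss 0.
At the start of its phase, expert $j$ leads with a probability $p_j$
that tends to $1/j$ as $N\to\infty$. By (\ref{eqLead}), it still leads
$r<N$ rounds later with probability at least $e^{-\eps r}p_j$. Hence
\[
  \liminf_{N\to\infty}\ell_{1:T}
  \;\ge\;\frac1{1-e^{-\eps}}\sum_{j=2}^n\frac1j
  \;\ge\;\frac{\ln n-1}{1-e^{-\eps}},
\]
while $s_{1:T}^1=0$. Now let $n\to\infty$.

\paradot{Adaptive adversaries}
Suppose that $q$ is drawn afresh in each round and that $s_t$ may depend
on $I_1,\dots,I_{t-1}$. Then $\ell_t$, computed along the realized loss
sequence, is the conditional expected loss of FPL given the past.
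Theorems~\ref{thMain}--\ref{thExp} hold for every loss sequence, so they
hold on every play of the game for these conditional losses.

\section{Discussion and Open Problems}\label{secDisc}

\paradot{Borrowed ideas}
The conditioning and the tail inequality behind (\ref{eqLead}) are those
of the stability estimates in \cite{KV05,HP04}. The margin of the leader
is a familiar tool for bounding how often the leader changes
\cite{KV05,DLN13}. The expected maximum serves as a potential in
\cite{ALST14}, where changing rates are handled by sublinearity. The
closest relative of Lemma~\ref{lemFall} that we know is the hazard rate
analysis of \cite{ALT15}, which integrates a Hessian bound for loss
vectors with one nonzero component. The form of the induction in
Theorem~\ref{thMain} comes from \cite{CZ10}, where the invariant is an
average of exponentials. Bounding a maximum as in (\ref{eqZero}) is a
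classical device \cite{LR76}. The learning rates, the tuning argument in
Theorem~\ref{thSelf} and the hierarchy are from \cite{ACBG02,HP04}.

\paradot{What is simpler}
Our contribution is to connect these ideas through the pointwise
inequality (\ref{eqFall}). It never asks who leads \emph{after} a round,
so IFPL and both comparisons involving it disappear. It handles all
components of the loss vector at once, so gradients, Hessians and their
off-diagonal entries are not needed either, and $n=\infty$ costs nothing
extra. The modified losses and correction terms that a changing rate
causes in \cite[Thm.2]{HP04} are replaced by the fact that $\{\Phi\le1\}$
is convex and contains the origin. The argument is specific to experts.
We do not treat the general decision spaces for which that auxiliary
theorem is stated.

\paradot{Leading constants}
Inequality (\ref{eqHedge}) is the Hedge bound of \cite{FS97} with
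$\beta=e^{-\eps}$. If $k^i\le K$ and $L\ge\ell_{1:T}$, then by
(\ref{eqLM}) the static rate $\eps=\sqrt{2K/L}$ has regret at most
$\eps L/2+K/\eps=\sqrt{2KL}$. For the self-confident rate, $c=\sqrt K$
in Theorem~\ref{thSelf} gives $a\le2\sqrt K$. The leading constants $2$
and $2\sqrt2$ of \cite{HP04} thus become $\sqrt2$ and $2$. The factor
$\sqrt2$ between FPL and Hedge noted there comes from the analysis and
not from the algorithm.

\paradot{General weights}
Hutter and Poland conjectured that regret of order $\sqrt{s_{1:T}^ik^i}$
is possible without the hierarchy, perhaps with expert dependent rates.
Our convexity step scales all components by the same factor, and we do
not settle that question here.

\end{document}
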